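\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts,enumerate}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\TV{\mathrm{TV}}
\def\Etr{\mathcal{E}^{\mathrm{tr}}_T}
\def\Eval{\mathcal{E}^{\mathrm{val}}_T}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}
\begin{frontmatter}

\title{A Critical $\ell_1$ Budget for Sigmoidal Black Models\\ in Multi-step Identification of Scalar Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask whether an $\ell_1$ bound on the outer weights of a sigmoidal black model, whose inner weights are free, keeps multi-step identification from fitting the measurement noise. In static regression every finite bound does. We consider scalar systems with $L$-Lipschitz physics, $L<1$, a bounded additive i.i.d.\ input with a bounded density, and a black model that depends on the state only. We find a critical budget, given by a water-filling formula and equal to the exponential of the input entropy when $L=0$. Below it, the multi-step estimator is consistent, with no bound on the width or on the inner weights. Above it, for some physics in the class, the estimator fits the noise. For Gaussian noise and worst-case physics, we compute the minimax exponent below the critical budget and show that no estimator is uniformly consistent above it. Finally, for every stable first-order linear plant with uniform state coverage and small uniform noise, we show that on long records a sufficiently light $\ell_1$ penalty forces the globally optimal model to have an unstable physical pole.
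\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Overview and motivations}
Physical models are rarely complete, and a common remedy is to add a flexible term that accounts for what the physics leaves out. When the model is meant for simulation or predictive control, the two parts are trained together on the multi-step error. Donati, Mammarella, Dabbene, Novara and Lagoa \cite{donati} give a general framework of this kind. Their black model is a combination of basis functions with trainable inner weights and biases. The outer weights carry an $\ell_1$ penalty, whereas the inner weights, the physical parameters and the initial state do not. Their error bound assumes a positive definite Hessian, and their multi-step sparsity certificates are local and refer to a fixed dictionary. It is therefore natural to ask whether this penalty controls the \emph{global} minimizer of the multi-step cost.

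For static sigmoidal networks it does: the $\ell_1$ norm of the outer weights bounds the statistical complexity, whatever the inner weights are \cite{bartlett}. In a multi-step model, however, the network is composed with itself, and a term of very small amplitude can have a very large slope.

Existing guarantees do not cover this situation. Classical convergence theory assumes a uniformly stable model set \cite{ljung}, and the single-trajectory bounds of \cite{eringis} require exponentially convergent predictors with parameters in a compact set. The nonparametric rates of \cite{ziemann} concern single-step regression on exactly measured states. With unrestricted weights, the complexity of recurrent networks can grow linearly with the horizon \cite{koiran}. This growth is reduced to a logarithm in \cite{pour}, for a fixed number of weights and independent training sequences, by injecting noise into every neuron and averaging over it.

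The closest work is that of McGoff and Nobel \cite{mcgoff}. For compact families of autonomous models, they prove that trajectory fitting is consistent when the family has zero entropy, and that positive entropy can make it inconsistent under sufficiently large Gaussian noise. The idea that entropy lets a model track the noise is taken from their work. The families considered here are driven and are not compact, and the aim is to find the exact $\ell_1$ budget at which tracking becomes possible.

\subsection{Setting and contributions}
We study scalar systems with an additive input, a noisy measurement of the state, and logistic basis functions. In the first three results the physics is $L$-Lipschitz with $L<1$, the input is bounded and i.i.d.\ with a density $p$, and the outer weights have $\ell_1$ norm at most $R$ (Assumption~\ref{ass:main}). Except in iii), the black model depends on the state only.
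\begin{enumerate}[i)]
\item There is an explicit \emph{critical budget} $R_c(p,L)$. For $R<R_c$ the multi-step estimator is consistent at a polynomial rate (Theorem~\ref{thm:upper}). For $R>R_c$, and at any noise level, there is an admissible physical model for which it fits the noise (Theorem~\ref{thm:over}).
\item For Gaussian noise and worst-case physics, the exponent of that rate is minimax, and above $R_c$ no estimator is uniformly consistent (Theorem~\ref{thm:minimax}). When $L=0$, the Shannon entropy of the input determines $R_c$ and its R\'enyi entropies determine the exponent.
\item If the black model also receives the input, as it does in \cite{donati}, then for a stable linear plant noise fitting occurs at every positive budget (Proposition~\ref{prop:input}).
\item Let the physical pole be unconstrained, and let the $\ell_1$ norm enter as a penalty of weight $\gamma$. Under an explicit condition on the record, the identified pole has modulus at least $c\gamma^{-1/3}$ for small $\gamma$ and long records (Theorem~\ref{thm:pole}). The condition holds for every stable linear plant with uniform state coverage and small uniform noise.
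\end{enumerate}
We also give a sufficient condition for vector states. All statements concern global minimizers, and none concerns a particular optimization algorithm.

Several classical ideas enter the proofs. Contraction on average is surveyed in \cite{diaconis}, and the mean logarithmic slope is used as a synchronization criterion for randomly shifted maps in \cite{eaton}. Our exponent solves a worst-case version of Kesten's moment equation \cite{kesten}. The model behind iv) is an unstable plant under quantized feedback, whose chaotic behavior was studied in \cite{delchamps}. The lower bound used in iv) is a version for graphs of the asymptotic average-distance bound for curves \cite{mosconi}.

\subsection{Paper organization}
Section~\ref{sec:frame} defines the estimators and the critical budget. Section~\ref{sec:theory} treats the two sides of the threshold, and Section~\ref{sec:pole} the physical parameter. Examples are computed in Section~\ref{sec:ex}, and open questions are collected in Section~\ref{sec:concl}. The longer proofs are in the appendices.

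\subsection{Notation}
The total variation of $g$ on $\R$ is $\TV(g)$. The length of an interval, or the area of a planar set, is $|\cdot|$, and $t_+\doteq\max(t,0)$. For a density $p$, we write $h(p)\doteq-\int p\log p$ and $h_\alpha(p)\doteq(1-\alpha)^{-1}\log\int p^\alpha$. We set $\Phi_s(t)\doteq(t^s-1)/s$ for $s>0$ and $\Phi_0\doteq\log$, so that $\Phi_s\geq\log$. The letters $c$ and $C$ denote positive constants that are independent of the horizon $T$ and may change from line to line.

\section{System identification framework}\label{sec:frame}
The data are generated by
\begin{equation}
\begin{aligned}
\mathcal S:\quad x_{k+1}&=f(x_k;\bar\theta)+u_k+\Delta(x_k),\\
z_k&=x_k+\eta_k,
\end{aligned}
\end{equation}
where $u_k$ and $z_k$ are recorded. The estimation model is
\begin{equation}
\begin{aligned}
\mathcal M:\quad \widehat x_{k+1}&=f(\widehat x_k;\theta)+u_k+\delta(\widehat x_k),\\
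\delta(x)&=\textstyle\sum_{j=1}^m\Omega_j\,\varphi(W_jx+B_j),
\end{aligned}
\label{eq:model}
\end{equation}
with $\varphi(t)=1/(1+e^{-t})$, and the multi-step cost is
\[
\mathcal C_T\doteq\frac1T\sum_{k=1}^T(\widehat x_k-z_k)^2 .
\]

\subsection{Budgeted black models}
For $R>0$, let $\mathcal D_R$ be the set of black models in \eqref{eq:model} with $\|\Omega\|_1\leq R$ and arbitrary $m$, $W$, $B$. Let $\overline{\mathcal D}_R$ be its closure under locally uniform convergence. For fixed $T$, the infimum of $\mathcal C_T$ is the same over both sets.

\begin{lemma}[budget and variation]\label{lem:tv}
Every $\delta\in\overline{\mathcal D}_R$ is continuous, with $|\delta|\leq R$ and $\TV(\delta)\leq R$. Conversely, a continuous function that vanishes at some point and has variation at most $R$ belongs to $\overline{\mathcal D}_R$.
\end{lemma}
\noindent\textit{Proof.}\quad Each basis function takes values in $[0,1]$ and has variation at most one, and both bounds pass to limits. For the converse, approximate the function by a staircase on a fine grid through its zero. Replace each jump by a steep sigmoid that is close to $0$ on the side of that zero. The sum of the absolute jumps is at most $R$. \hfill$\blacksquare$

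\begin{assumption}[physics, input and noise]\label{ass:main}~
\begin{enumerate}[i)]
\item There are $L\in[0,1)$ and $A>0$ such that $f(\cdot;\theta)$ is $L$-Lipschitz and $|f(0;\theta)|\leq A$ for all $\theta$ in a set $\Theta\ni\bar\theta$.
\item The inputs are i.i.d.\ copies of a variable $u\in[-U,U]$. Its density $p$ has $\bar p\doteq\|p\|_\infty<\infty$ and is bounded away from zero on some interval.
\item The noise is i.i.d., independent of the input, centered and sub-Gaussian, with variance $\sigma^2>0$.
\item $\Delta\in\overline{\mathcal D}_R$, and $x_0$ is a point of $X\doteq[-M,M]$, where $M\doteq(A+R+U)/(1-L)$.
\end{enumerate}
\end{assumption}
Let $\mathcal G$ be the set of all maps $f+\delta$ with $f$ $L$-Lipschitz, $|f(0)|\leq A$ and $\delta\in\overline{\mathcal D}_R$. Each of them sends $X$ into $Y\doteq[-M+U,M-U]$. Hence all trajectories stay in $X$.

\begin{problem}[budgeted identification]\label{prob:budget}
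Select, measurably in the data, $(\theta,\widehat x_0,\delta)\in\Theta\times X\times\mathcal D_R$ whose cost $\mathcal C_T$ is within $1/T$ of the infimum.
\end{problem}
The \emph{training error} is $\Etr\doteq\frac1T\sum_{k=1}^T(\widehat x_k-x_k)^2$. The \emph{validation error} $\Eval$ is the mean of the same quantity over a new, independent input record, with the identified model and both initial states held fixed.

\subsection{The critical budget}
By Lemma~\ref{lem:tv}, the budget is an amount of slope that the black model can distribute along the state axis. The following quantities measure how much expansion this slope can produce.

\begin{definition}[critical budget and exponent]
Let $\mathcal B_R$ be the set of functions $b\geq0$ with $\int b\leq R$, and define
\begin{align*}
\Lambda(R)&\doteq\sup_{b\in\mathcal B_R}\E\log\big(L+b(u)\big),\\
\Psi(s)&\doteq\sup_{b\in\mathcal B_R}\E\big(L+b(u)\big)^s .
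\end{align*}
The critical budget is $R_c\doteq\inf\{R:\Lambda(R)>0\}$. For $R<R_c$, we set $\kappa\doteq\sup\{s>0:\Psi(s)<1\}$.
\end{definition}

\begin{lemma}[water-filling]\label{lem:water}~
\begin{enumerate}[i)]
\item $R_c=\int(\lambda p-L)_+$, where $\lambda$ solves
\[
\textstyle\int p\,\log\max(L,\lambda p)=0 .
\]
Moreover, $(1-L)/\bar p\leq R_c\leq(1-L)e^{h(p)}$.
\item If $R<R_c$, then $0<\kappa\leq1$, $\Psi(s)<1$ for $0<s<\kappa$, and $\Psi(s)>1$ for $s>\kappa$. Also, $\Psi(1)=L+R\bar p$.
\item If $L=0$, then $R_c=e^{h(p)}$, and for $0<s<1$,
\[
\Psi(s)=\big(Re^{-h_\alpha(p)}\big)^s,\qquad \alpha=1/(1-s).
\]
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:water}.

\section{Theoretical properties}\label{sec:theory}

\subsection{Consistency below the critical budget}
The maps in $\mathcal G$ are not equicontinuous, so they cannot be covered by finitely many small balls in the uniform norm. We cover their graphs instead, and we propagate intervals that contain all the trajectories of a group of models.

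\begin{definition}[cells and enclosures]
A set $\mathcal A\subset\mathcal G$ is an \emph{$\epsilon$-cell} if there is $g_0\in\mathcal G$ with the following property: for all $g\in\mathcal A$ and $x\in X$, some $x'\in X$ satisfies $|x-x'|\leq\epsilon$ and $|g(x)-g_0(x')|\leq\epsilon$. Given an interval $K_0\subset Y$, the \emph{enclosure} $K_{j+1}$ is the smallest closed interval containing $g(K_j+u_j)$ for all $g\in\mathcal A$.
\end{definition}

\begin{lemma}[contraction of enclosures]\label{lem:encl}
For $0<\epsilon<1$, the set $\mathcal G$ is a union of at most $e^{C/\epsilon}$ $\epsilon$-cells. If $0<s\leq1$ and $\Psi(s)<1$, every $\epsilon$-cell satisfies
\[
\E|K_j|^s\leq\Psi(s)^j\,(|K_0|+2\epsilon)^s+\frac{(4\epsilon)^s}{1-\Psi(s)} .
\]
\end{lemma}
\noindent\textit{Proof.}\quad The count follows the classical argument of \cite{kolmogorov}. Each graph over $X$ has length at most $l\doteq2M(1+L)+R$. Cut it into $n=\lceil4l/\epsilon\rceil$ arcs of equal length, and record which squares of a grid of mesh $\epsilon/4$ contain their endpoints. Consecutive squares are equal or adjacent, so there are at most $C\epsilon^{-2}9^n$ records. The maps with a given record form an $\epsilon$-cell.

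Write $g_0=f_0+\delta_0$, and let $\mu$ be the variation measure of $\delta_0$. Let $K_j^\epsilon$ be the $\epsilon$-neighborhood of $K_j$, with length $r_j=|K_j|+2\epsilon$. Put $b(v)\doteq\mu(K_j^\epsilon+v)/r_j$. By Fubini's theorem, $\int b=\mu(\R)\leq R$. The definition of a cell gives $|K_{j+1}|\leq Lr_j+\mu(K_j^\epsilon+u_j)+2\epsilon$, that is,
\[
r_{j+1}\leq\big(L+b(u_j)\big)r_j+4\epsilon .
\]
The function $b$ is determined by the earlier inputs, and $t\mapsto t^s$ is subadditive. Hence $\E r_{j+1}^s\leq\Psi(s)\E r_j^s+(4\epsilon)^s$, and the claim follows by iteration. \hfill$\blacksquare$

\begin{theorem}[subcritical rate]\label{thm:upper}
Let Assumption~\ref{ass:main} hold with $R<R_c$. Let $s\in(0,1]$ satisfy $\Psi(s)<1$, as every $s\in(0,\kappa)$ does. Then, for $T\geq2$, every solution of Problem~\ref{prob:budget} satisfies
\[
\E\big[\Etr+\Eval\big]\leq C\Big(\frac{\log T}{T}\Big)^{s/(1+s)} .
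\]
The constant depends only on $s$, $L$, $A$, $R$, $U$ and the laws of the input and of the noise.
\end{theorem}
The argument also applies to fully actuated systems of any order, with a condition that we do not claim to be sharp.

\begin{proposition}[vector states]\label{prop:vector}
Let $x_k,u_k,\eta_k\in\R^n$. Let $\delta$ and $\Delta$ have the form $\sum_j\Omega_j\varphi(W_j^\top x+B_j)$ with $\sum_j\|\Omega_j\|_2\leq R$. Suppose that Assumption~\ref{ass:main} holds in the Euclidean norm, with the condition on $p$ replaced by the following: for every unit vector $w$, the variable $w^\top u$ has a density bounded by $\bar p$. If $L+2R\bar p<1$, then
\[
\E\big[\Etr+\Eval\big]\leq C\big(T^{-1}\log^2T\big)^{1/(n+1)} .
\]
\end{proposition}
Both results are proved in Appendix~\ref{app:upper}.

\begin{remark}[what is estimated]
These bounds concern the simulated response. The parameter $\bar\theta$ need not be identifiable, since the black model may imitate a change of $\theta$.
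\end{remark}

\subsection{Sharpness of the threshold and of the rate}
Above $R_c$, the estimator can fail even when the physical model is exact and completely known.

\begin{theorem}[supercritical noise fitting]\label{thm:over}
Fix $L$, $A$ and input and noise laws as in Assumption~\ref{ass:main}, and let $R>R_c$. There is a smooth $L$-Lipschitz $f$ with $|f(0)|\leq A$, equal to zero if $L=0$, with the following property. If the physics is known to be $f$ and $\Delta=0$, then every solution of Problem~\ref{prob:budget} satisfies, for all large $T$,
\begin{equation}
\E\,\mathcal C_T\leq\sigma^2-c,\qquad \E\,\Etr\geq c .
\label{eq:over}
\end{equation}
\end{theorem}

The same threshold limits all estimators. Define
\[
\mathfrak M_T\doteq\sup_{f,\,x_0}\ \inf_{\text{estimators}}\ \sup_{\Delta\in\overline{\mathcal D}_R}\E\,\Eval .
\]
Here $f$ ranges over the $L$-Lipschitz maps with $|f(0)|\leq A$, and $x_0\in X$. The estimator knows $f$ and $x_0$, and it may return any map from input records to state sequences.

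\begin{theorem}[minimax exponent]\label{thm:minimax}
Let the input satisfy Assumption~\ref{ass:main}, and let the noise be Gaussian. If $R<R_c$, then
\[
\mathfrak M_T=T^{-\kappa/(1+\kappa)+o(1)} .
\]
If $R>R_c$, then $\liminf_{T\to\infty}\mathfrak M_T>0$.
\end{theorem}
Theorems~\ref{thm:over} and~\ref{thm:minimax} are proved in Appendix~\ref{app:lower}.

\begin{remark}[meaning of sharpness]
For $L=0$ the threshold is exact for the single physical model $f=0$. For $L>0$ it is exact over the class of $L$-Lipschitz models, and the extremal $f$ oscillates. A particular physical model may tolerate a larger budget.
\end{remark}

\subsection{Black models that receive the input}
Lemma~\ref{lem:encl} relies on the input placing the state at random. A black model that receives $u_k$ can cancel this randomness on a thin slab, at an arbitrarily small price.

\begin{proposition}[zero critical budget]\label{prop:input}
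Consider the plant $x_{k+1}=\bar\theta x_k+u_k$, with $|\bar\theta|<1$ known, and with input and noise as in Assumption~\ref{ass:main}. In Problem~\ref{prob:budget}, use black models $\sum_j\Omega_j\varphi(W_jx+V_ju+B_j)$ with $\|\Omega\|_1\leq R$. Then \eqref{eq:over} holds for every $R>0$ and all large $T$.
\end{proposition}
The proof is given in Appendix~\ref{app:input}.

\section{Instability of the identified physics}\label{sec:pole}
We return to black models of the state only, and we replace the budget by a penalty.

\begin{problem}[penalized identification]\label{prob:pen}
Let $f(x;\theta)=\theta x$ and $\gamma>0$. Select $\widehat\theta\in\R$, $\widehat x_0\in\R$ and a black model in \eqref{eq:model} for which $\mathcal C_T+\gamma\|\Omega\|_1$ is within $1/T$ of its infimum.
\end{problem}

A model that follows the noise must have a graph that rises and falls many times. The falls can be supplied by the black model, which is penalized, and the rises by the term $\theta x$, which is not. The next result shows that the optimizer has to exploit this saving. It replaces Assumption~\ref{ass:main} by a deterministic condition.

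\begin{assumption}[bounded record]\label{ass:rec}
All $z_k$ lie in a compact interval $\mathcal Z\ni0$ of length $\zeta$. For some $|\bar\theta|\leq1$ and $H>0$, all residuals
\[
v_k\doteq z_{k+1}-u_k-\bar\theta z_k
\]
lie in $[-H/2,H/2]$. The empirical distribution of the points $P_k\doteq(z_k,\,z_{k+1}-u_k)$ converges weakly to a law with a Riemann integrable density $q$.
\end{assumption}

\begin{theorem}[divergence of the pole]\label{thm:pole}
Let Assumption~\ref{ass:rec} hold. Define $\varsigma^2\doteq\iint(y-\bar\theta x)^2q(x,y)$ and
\[
S\doteq\zeta^2\Big(\frac{H^2}{4}+3\varsigma^2\Big),\qquad
\Gamma\doteq\iint q^{1/3}-S^{1/3}.
\]
The solutions of Problem~\ref{prob:pen} satisfy $\limsup_T\mathcal C_T=O(\gamma^{2/3})$ as $\gamma\downarrow0$. If $\Gamma>0$, they also satisfy
\[
\liminf_{\gamma\downarrow0}\ \liminf_{T\to\infty}\ \gamma^{1/3}|\widehat\theta|
\ \geq\ \Big(\frac9{16}\Big)^{1/3}\frac{\Gamma}{\zeta}.
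\]
\end{theorem}
The proof is given in Appendix~\ref{app:pole}.

\begin{corollary}[stable plants]\label{cor:pole}
Let $x_{k+1}=\bar\theta x_k+u_k$ with $|\bar\theta|<1$. Suppose that the input keeps the state in $[-\frac12,\frac12]$ and makes it equidistributed there. Let the noise be independent of the state sequence and i.i.d.\ uniform on $[-\frac w2,\frac w2]$, with $0<w\leq\frac18$. Then, almost surely, for every sufficiently small $\gamma$ and all large $T$, every solution of Problem~\ref{prob:pen} has $|\widehat\theta|\geq c\gamma^{-1/3}>1$.
\end{corollary}
\noindent\textit{Proof.}\quad Put $a=|\bar\theta|$. We have $v_k=\eta_{k+1}-\bar\theta\eta_k$. By the law of large numbers for bounded $1$-dependent variables, Assumption~\ref{ass:rec} holds almost surely, with $\zeta=1+w$, $H=w(1+a)$ and $\varsigma^2=w^2(1+a^2)/12$. Thus
\begin{align*}
S&=\tfrac12(1+w)^2w^2(1+a+a^2)\\
&\leq\tfrac12(1+w)^2w^2(1+a/2)^3 .
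\end{align*}
For $|x|\leq(1-w)/2$, the section $q(x,\cdot)$ is a translate of the density of $v_k$. This is a trapezoid of height $1/w$, with a top of length $(1-a)w$ and two ramps of length $aw$. Its cube root has integral $w^{2/3}(1+a/2)$. Therefore
\[
\Gamma\geq w^{2/3}\Big(1+\frac a2\Big)\Big[1-w-\Big(\frac{(1+w)^2}{2}\Big)^{1/3}\Big].
\]
The bracket decreases in $w$, and it is positive at $w=1/8$ because $2(7/8)^3>(9/8)^2$. \hfill$\blacksquare$

\begin{remark}[fixed width]
For each $\gamma$, the proof of Theorem~\ref{thm:pole} compares the optimizer with one network that does not depend on $T$. Only its initial state is adapted to the record. The theorem therefore remains true if the width is limited to a sufficiently large $m(\gamma)$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Uniform input}
If $u$ is uniform on an interval of length $D$, the two bounds in Lemma~\ref{lem:water} coincide and $R_c=(1-L)D$. Moreover, $\Psi(1)<1$ whenever $R<R_c$. The minimax exponent equals $1/2$ throughout the subcritical range, and uniform consistency is lost as soon as $R>R_c$.

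\subsection{Triangular input}
Let $L=0$ and $p(v)=(1-|v|)_+$. Then $e^{h_\alpha(p)}=((\alpha+1)/2)^{1/(\alpha-1)}$ and $R_c=\sqrt e$. For $1<R<\sqrt e$ the exponent is $(\alpha-1)/(2\alpha-1)$, where $e^{h_\alpha(p)}=R$. It now decreases continuously:
\begin{center}
\begin{tabular}{lcccc}
\hline
$R$ & $\leq1$ & $\sqrt2$ & $3/2$ & $\uparrow\sqrt e$\\
\hline
$\kappa/(1+\kappa)$ & $1/2$ & $2/5$ & $1/3$ & $\downarrow0$\\
\hline
\end{tabular}
\end{center}

\subsection{A stable linear plant}
Take $\bar\theta=1/2$ and $w=0.1$ in Corollary~\ref{cor:pole}. A suitable input is $u_k=r_{k+1}-r_k/2$, with $r_k$ i.i.d.\ uniform on $[-\frac12,\frac12]$ and $x_0=r_0$. Here $\iint q^{1/3}\geq0.2423$ and $S^{1/3}\leq0.2196$, so $|\widehat\theta|\geq0.016\,\gamma^{-1/3}$ for small $\gamma$ and long records. This happens although the true system belongs to the model class and pays no penalty.

\section{Conclusions and future works}\label{sec:concl}
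In the scalar setting studied here, an $\ell_1$ bound on the outer weights protects multi-step identification up to a finite budget, which is set by the input law and by the contraction of the physics. The results suggest three precautions: to keep the input out of the black model when possible, to compare the budget with $R_c$, and to constrain the physical parameters.

We have not settled the case $R=R_c$, the exact threshold for a prescribed physical model with $L>0$, or the sharp threshold for vector and hidden states. It also remains open whether first-order methods in finite precision reach the noise-fitting minimizers.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:water}}\label{app:water}
The function $\Lambda$ is concave, nondecreasing and unbounded, hence strictly increasing. The choice $b=(\lambda p-L)_+$ maximizes $p\log(L+b)-b/\lambda$ pointwise, so it is optimal for the budget $\int b$. This gives the formula for $R_c$. Jensen's inequality gives $\Lambda(R)\leq\log(L+R\bar p)$, and hence the lower bound. For $b=(1-L)e^{h(p)}p$, concavity gives
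\[
\E\log(L+b(u))\geq(1-L)\,\E\log\big(e^{h(p)}p(u)\big)=0,
\]
and hence the upper bound.

Let $R<R_c$, and choose $\tau>0$ with $R'=R+2U\tau<R_c$. For $t\geq\tau$ and $s\leq1/2$, we have $t^s\leq1+s\log t+Cs^2(1+t)$. Taking $t=L+b(u)+\tau$ and using $\E b(u)\leq R\bar p$, we obtain $\Psi(s)\leq1+s\Lambda(R')+Cs^2$. Since $\Lambda(R')<0$, it follows that $\kappa>0$.

Concentrating $b$ shows that $\Psi(1)=L+R\bar p$ and that $\Psi(s)=\infty$ for $s>1$. The function $\Psi^{1/s}$ is nondecreasing, so $\Psi<1$ on $(0,\kappa)$. Since $\Psi$ is convex and $\Psi\geq1$ on $(\kappa,\infty)$, the latter inequality is strict.

For $L=0$, H\"older's inequality gives $\int pb^s\leq R^s\|p\|_\alpha$, with equality for $b=Rp^\alpha/\int p^\alpha$. Finally, $\|p\|_\alpha=e^{-sh_\alpha(p)}$.

\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:vector}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}
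Set $\epsilon=(\log T/T)^{1/(1+s)}$, and choose $n_0=\lceil C\log T\rceil$ so that $\Psi(s)^{n_0}\leq1/T$. Fix one of the cells of Lemma~\ref{lem:encl}.

For $k>n_0$, run its enclosure from $Y$ with the inputs $u_{k-n_0-1},\dots,u_{k-2}$, and translate the result by $u_{k-1}$. The interval $I_k$ so obtained contains $\widehat x_k$ for every model in the cell and every initial state. It depends on the last $n_0+1$ inputs only. Since $|I_k|\leq2M$, Lemma~\ref{lem:encl} gives $\E|I_k|\leq C\epsilon^s$. Let $\bar I_k$ be the corresponding interval for a cell containing the true system.

Let $d_k$ be the midpoint of $I_k$ minus that of $\bar I_k$, and let $\rho_k=|I_k|+|\bar I_k|$. For $k\leq n_0$, set $d_k=0$ and $\rho_k=2M$. For every model in the cell and every input record, the error $e_k=\widehat x_k-x_k$ obeys
\begin{equation}
|e_k-d_k|\leq\rho_k,\qquad|e_k^2-d_k^2|\leq4M\rho_k .
\label{eq:brack}
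\end{equation}

For $t\geq1$, the following bounds hold with probability at least $1-Cn_0e^{-t}$, where sums run over $1\leq k\leq T$:
\begin{subequations}
\begin{align}
\textstyle\sum\rho_k&\leq C(T\epsilon^s+n_0t),\label{eq:a}\\
\textstyle\sum\E d_k^2&\leq\textstyle2\sum d_k^2+Cn_0t,\label{eq:b}\\
\textstyle\sum|\eta_k|\rho_k&\leq\textstyle C\sum\rho_k+t,\label{eq:c}\\
\textstyle2\sum\eta_kd_k&\leq\textstyle\frac12\sum d_k^2+Ct.\label{eq:d}
\end{align}
\end{subequations}
For \eqref{eq:a} and \eqref{eq:b}, split the indices into residue classes modulo $n_0+1$. Within a class the terms are independent, bounded and nonnegative, so the multiplicative Chernoff bounds apply. For \eqref{eq:c} and \eqref{eq:d}, condition on the input and use the exponential Markov inequality, together with $\E e^{\rho|\eta|}\leq e^{C\rho}$ for $0\leq\rho\leq4M$ and $\E e^{\lambda\eta}\leq e^{C\lambda^2}$.

Take $t=C/\epsilon+2\log T$. The four bounds then hold for all cells at once, outside an event of probability at most $C/T$. The true system lies in the closure of the model class, so the estimator satisfies
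\[
\textstyle\sum e_k^2\leq2\sum\eta_ke_k+1 .
\]
Apply \eqref{eq:brack}, \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:d} to the cell of the estimator. This gives
\[
\textstyle\sum d_k^2\leq C(T\epsilon^s+n_0t)\leq CT\epsilon^s .
\]
Hence $\Etr\leq C\epsilon^s$ by \eqref{eq:brack}. On a new record, \eqref{eq:brack} gives $T\Eval\leq\sum\E d_k^2+4M\sum\E\rho_k$, where the cell is held fixed in the expectations. By \eqref{eq:b}, this is at most $CT\epsilon^s$. On the exceptional event both errors are at most $4M^2$, and the theorem follows.

\subsection{Proof of Proposition~\ref{prop:vector}}
Only Lemma~\ref{lem:encl} has to be replaced. A sigmoid is a mixture of step functions, so on the ball $X$,
\[
\delta(x)=\int\mathbf 1[w^\top x>t]\,\mu(\mathrm dw,\mathrm dt),
\]
where $\mu$ is a vector measure of total mass at most $R$ on $\mathbb S^{n-1}\times[-2M,2M]$. Partition this set into $N=O(\epsilon^{-n})$ pieces $Q_i$, on each of which $w^\top x-t$ varies by at most $\epsilon$ for every $x\in X$. Choose $(w_i,t_i)\in Q_i$.

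Group the models so that, within a group, the physical parts agree to within $\epsilon$ on $X$, and the values $\mu(Q_i)$ and $|\mu|(Q_i)$ agree to within $\epsilon/N$. Bounded Lipschitz maps have metric entropy $O(\epsilon^{-n})$ \cite{kolmogorov}, so $\exp(C\epsilon^{-n}\log(2/\epsilon))$ groups suffice.

Fix a group and the measure $\mu_0$ of one of its members. For a compact $K\subset Y$, let $K'$ be the closure of the union of the images of $K+u$ under the group. Suppose that $t_i$ is farther than $\epsilon$ from the interval spanned by $w_i^\top(K+u)$. Then all indicators in $Q_i$ take one common constant value on $K+u$, and $Q_i$ contributes at most $\epsilon/N$ to $\operatorname{diam}K'$. The opposite event has probability at most $\bar p(\operatorname{diam}K+2\epsilon)$, and on it the contribution is at most $2|\mu_0|(Q_i)+2\epsilon/N$. Thus
\[
\E\operatorname{diam}K'\leq(L+2R\bar p)\operatorname{diam}K+C\epsilon .
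\]
The previous proof now applies with $s=1$, with diameters in place of lengths and centers of smallest enclosing balls in place of midpoints. It gives the bound $C(\epsilon+T^{-1}\epsilon^{-n}\log^2T)$ for $1/T\leq\epsilon<1$. Take $\epsilon^{n+1}=T^{-1}\log^2T$.

\section{Proofs of Theorem~\ref{thm:over} and Theorem~\ref{thm:minimax}}\label{app:lower}
Both proofs use a map of small amplitude that realizes a prescribed slope. Let $Z\doteq[-U-R,U+R]\subset X$.

\begin{lemma}[zigzag maps]\label{lem:zig}
Let $s\geq0$, and suppose that $\E\Phi_s(L+b(u))>0$ for some $b\in\mathcal B_R$. There are $\nu>0$ and $N\geq1$ such that, for every small $a>0$, there exist a continuous piecewise linear $g$ with $g(\R)=g(Z)=[0,a]$ and a smooth $L$-Lipschitz $f$ satisfying:
\begin{enumerate}[i)]
\item $|f|\leq Na$, $\TV(g-f)<R$, and $f=g=0$ near $-\infty$;
\item $\E\Phi_s(|g'(y+u)|)\geq3\nu$ whenever $|y|\leq2a$;
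\item on $Z$, the map $g$ has at most $N/a$ breakpoints, has $1/N\leq|g'|\leq N$, and changes direction only at the values $0$ and $a$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.}\quad Truncate $b$, multiply it by a factor slightly below one, and add a small constant on $Z$. Then approximate it in $L^1(Z)$ by a step function with the same bounds. We may thus assume that $b$ is a positive step function on $Z$, with $\int_Zb<R$ and $\E\Phi_s(L+b(u))>0$. By continuity of translations, $\E\Phi_s(L+b(y+u))\geq3\nu>0$ for all small $|y|$.

Let $g$ start from $0$ at the left end of $Z$ and move with speed $L+b(x)$, reflecting at $0$ and $a$. Keep it constant outside $Z$. This gives ii) and iii). Let $f$ vanish to the left of $Z$, with $f'=L\operatorname{sign}g'$. Then $|g'-f'|=b$ on $Z$. On each step of $b$, the map $f$ is an affine function of $g$ with coefficient in $[0,1]$, so $|f|\leq Na$ if $N$ exceeds the number of steps. Mollifying $f$ changes $f'$ arbitrarily little in $L^1$ and preserves these bounds. \hfill$\blacksquare$

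\subsection{Proof of Theorem~\ref{thm:over}}
Apply Lemma~\ref{lem:zig} with $s=0$ and $Na\leq A$. By Lemma~\ref{lem:tv}, $g-f\in\overline{\mathcal D}_R$. We construct a trajectory of the model $g$ that is correlated with the noise. We write $y_k=g(\widehat x_k)$, so that $\widehat x_{k+1}=y_k+u_k$.

Fix a small $\beta>0$, and let $K_0=[0,a]$. Call step $k$ a \emph{decision} if $|K_k|\geq\beta a$, and let $\pi_k$ be the probability of this event. At a decision, let $K_k'$ be the upper third of $K_k$ if $\eta_{k+1}>0$, and the lower third otherwise. At other steps, let $K_k'=K_k$. In both cases, set $K_{k+1}=g(K_k'+u_k)$.

\emph{Decisions have positive frequency.} An interval $I\subset Z$ either contains two turning points of $g$, or has a subinterval of half its length on which $g$ is monotone. Hence $|g(I)|\geq\min(a,|I|/(2N))$, and at every step
\[
\log\big(|K_{k+1}|/|K_k|\big)\geq-C_0,\qquad C_0\doteq\log(6N).
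\]
If step $k$ is not a decision, then $K_k+u_k$ contains a breakpoint with conditional probability at most $\bar pN\beta$. When it contains none, the ratio of the lengths is $|g'(\min K_k+u_k)|$. By ii), the conditional mean of the logarithm is at least $3\nu-2C_0\bar pN\beta$. We fix $\beta$, independently of $a$, so that this is at least $\nu$. Since $|K_T|\leq|K_0|$, summing the expected increments gives
\[
\frac1T\sum_{k=0}^{T-1}\pi_k\geq\frac{\nu}{\nu+C_0}.
\]

\emph{The trajectory.} Let $y_{T-1}$ be the midpoint of $K'_{T-1}$. Going backwards, let $y_k$ be the smallest point of $K_k'$ with $g(y_k+u_k)=y_{k+1}$. Finally, choose $\widehat x_0\in Z$ with $g(\widehat x_0)=y_0$.

The interval $K_k$ is independent of $\eta_{k+1}$. If step $k$ is not a decision, the construction never uses $\eta_{k+1}$, so this event contributes zero to $\E[\eta_{k+1}y_k]$. At a decision, with $m_k$ the midpoint of $K_k$, we have $\eta_{k+1}(y_k-m_k)\geq|\eta_{k+1}|\beta a/6$. Therefore
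\[
\E[\eta_{k+1}y_k]\geq\pi_k\,\beta a\,\E|\eta_1|/6 .
\]
Now $\widehat x_{k+1}-x_{k+1}=y_k-f(x_k)$ has modulus at most $(N+1)a$, and $f(x_k)$ is independent of $\eta_{k+1}$. The expected cost of this trajectory is thus at most $\sigma^2+(N+1)^2a^2-c\,a$, with $c$ independent of $a$ and $T$. Fixing a small $a$ proves the first bound in \eqref{eq:over}.

For any estimator, the Cauchy--Schwarz inequality gives
\begin{equation}
\E\,\mathcal C_T\geq\sigma^2-2\sigma\,(\E\,\Etr)^{1/2},
\label{eq:cs}
\end{equation}
and the second bound follows.

\subsection{Proof of Theorem~\ref{thm:minimax}}
The upper bound is Theorem~\ref{thm:upper}. For the lower bounds, if $R<R_c$ take $0<s'<\kappa<s<1+s'$, and if $R>R_c$ take $s=s'=0$. In both cases Lemma~\ref{lem:zig} applies with this $s$, by Lemma~\ref{lem:water} and the definition of $R_c$.

\emph{The base map.} Fix $a$ so small that $Na\leq A$, $2a\leq R$, and there is an interval $J_0$ with $p(x-y)\geq p_0>0$ for all $x\in J_0$ and $|y|\leq2a$. Perturb the slopes of $g$ on $Z$ so that they become pairwise distinct and stay nonzero. For a small perturbation, the new map $g_0$ has $|g_0|\leq3a/2$ and $\TV(g_0-f)<R$, and it satisfies ii) with $2\nu$ in place of $3\nu$. Let $G$ be its Lipschitz constant.

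For $|y|\leq2a$, $|y+e|\leq2a$ and $e\neq0$, put $x=y+u$ and $D=g_0(x+e)-g_0(x)$. We claim that, for a small $c_0>0$,
\begin{equation}
\begin{aligned}
\E\Phi_s(|D/e|)&\geq3\nu/2&&\text{if }|e|\leq c_0,\\
\E\log|D/e|&\geq-C&&\text{if }|e|>c_0 .
\end{aligned}
\label{eq:D}
\end{equation}
For small $e$, we have $D/e=g_0'(x)$ outside intervals of length $|e|$ next to the breakpoints. On each of these, $D/e$ moves linearly between two distinct slopes. Since $\Phi_s(|t|)$ is locally integrable, they change the expectation by $O(|e|)$, which proves the first bound. For $|e|>c_0$, the function $x\mapsto D$ has a bounded number of linear pieces. On each piece, either $D$ equals $e$ times a slope of $g_0$, or its slope is the difference of two distinct slopes of $g_0$. As $p$ is bounded, the second bound follows.

\emph{The hypotheses.} Let $c_1=1/(8G+8)$, and let $J\subset J_0$ be a short interval, to be fixed below. Choose $\alpha>0$ with $2\alpha\leq|J|$ and $2\alpha\leq R-\TV(g_0-f)$. For large $n$, put $\epsilon=\alpha/n$ and cut $J$ into $n$ equal parts. Let $\psi$ be a sum of symmetric tents of height $\epsilon$ on some of these parts. Then $\psi$ is $1$-Lipschitz, and $g_0+\psi-f\in\overline{\mathcal D}_R$ by Lemma~\ref{lem:tv}.

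By the Varshamov--Gilbert bound \cite{tsybakov}, there are at least $2^{n/8}$ such functions, any two of which differ on at least $n/8$ parts. Fix two of them, $\psi$ and $\widetilde\psi$. Let $x_k$ and $\widetilde x_k$ be the trajectories of $g_0+\psi$ and $g_0+\widetilde\psi$ from $x_0=0$ under the same input. Put
\[
e_k=x_{k+1}-\widetilde x_{k+1},\qquad d^2=\frac1T\sum_{k=0}^{T-1}\E e_k^2 .
\]

\emph{Separation.} Let $r_k=\max(|e_k|,c_1\epsilon)$. Condition on $u_0,\dots,u_{k-1}$, which determine $e=e_k$. Then $x=\widetilde x_{k+1}$ has the form $y+u_k$ considered above, and
\[
e_{k+1}=D+\psi(x+e)-\widetilde\psi(x).
\]
We bound the conditional mean of $\Phi_s(r_{k+1}/r_k)$ in three cases.

Suppose that $|e|\leq c_1\epsilon$. Then $r_{k+1}\geq r_k$. With probability at least $p_0|J|/16$, the point $x$ lies in the middle half of a part on which $\psi$ and $\widetilde\psi$ differ. On this event,
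\[
|e_{k+1}|\geq\epsilon/2-(G+1)c_1\epsilon\geq2r_k .
\]
The mean is therefore at least $p_0|J|(\log2)/16$.

Suppose that $c_1\epsilon<|e|\leq c_0$. We always have $|D|\leq|e_{k+1}|+\epsilon\leq(1+1/c_1)r_{k+1}$. Moreover, $|D|\leq r_{k+1}$ unless $x$ or $x+e$ lies in $J$, an event of probability at most $2\bar p|J|$. Since $|D/e|\leq G$, \eqref{eq:D} shows that the mean is at least $3\nu/2-C|J|$, with $C$ independent of $J$. We fix $J$ so that this is at least $\nu$.

Suppose that $|e|>c_0$. Then $|D|\leq(1+1/c_1)r_{k+1}$ and \eqref{eq:D} show that the mean is at least $-C$.

Now $\Phi_s(r_{k+1})-\Phi_s(r_k)=r_k^s\Phi_s(r_{k+1}/r_k)$. The conditional mean of this increment is thus at least $c\epsilon^s$ when $|e_k|\leq c_0$, and at least $-C$ otherwise. The increments sum to at most $C\log(1/\epsilon)$. Consequently,
\begin{equation}
d^2\geq\frac{c_0^2}{T}\sum_{k=0}^{T-1}\P(|e_k|>c_0)\geq c\epsilon^s-\frac{C\log(1/\epsilon)}{T}.
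\label{eq:sep}
\end{equation}

\emph{Information.} All the hypotheses lie in one $\epsilon$-cell. Lemma~\ref{lem:encl}, started from $K_0=[g_0(0),g_0(0)+\epsilon]$, gives $d^2\leq C\epsilon^{s'}$. For $s'=0$ this bound is trivial. The Kullback--Leibler divergence between the two data laws equals $Td^2/(2\sigma^2)$, which is at most $CTn^{-s'}$.

Take $n=\lceil C_1T^{1/(1+s')}\rceil$, with $C_1$ so large that all these divergences are at most $\frac14\log2^{n/8}$. By Fano's inequality, for large $T$ every test among the hypotheses has average error probability at least $1/2$. The distance $d$ is the Hilbert distance whose square defines $\Eval$, so $\mathfrak M_T\geq\min d^2/8$. Since $s<1+s'$, the last term in \eqref{eq:sep} is negligible, and
\[
\mathfrak M_T\geq c\,T^{-s/(1+s')} .
\]
For $R>R_c$ the right-hand side is a positive constant. For $R<R_c$, let $s\downarrow\kappa$ and $s'\uparrow\kappa$.

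\section{Proof of Proposition~\ref{prop:input}}\label{app:input}
Let $p\geq p_0>0$ on $[u^\circ-\rho,u^\circ+\rho]$, and put $x^\circ=u^\circ/(1-\bar\theta)$. For a small $\epsilon<R/8$, let $\psi(v)=x^\circ-v$ when $|v-x^\circ|\leq\epsilon$. Let $\psi$ vanish when $|v-x^\circ|\geq2\epsilon$, and interpolate linearly in between. Then $\TV(\psi)=4\epsilon$. Define $\xi_0=x_0$ and
\[
\xi_{k+1}=\bar\theta\xi_k+u_k+\psi(\bar\theta\xi_k+u_k)+\epsilon\iota_k ,
\]
where $\iota_0=0$ and $\iota_k=\operatorname{sign}(\eta_{k+1})\mathbf 1[\xi_k=x^\circ]$ for $k\geq1$.

We have $|\xi_k-x_k|\leq C\epsilon$, and $x_k$ has density at most $\bar p$ for $k\geq1$. Hence $\P(\xi_k=x^\circ)\leq C\epsilon$. The last two terms of the recursion are therefore bounded by $\epsilon$ and are nonzero with probability $O(\epsilon)$. By Minkowski's inequality, $\E(\xi_k-x_k)^2\leq C\epsilon^3$.

A fixed number of consecutive inputs close to $u^\circ$ brings the plant within $\rho/2$ of $x^\circ$. Thus, for all $k\geq k_0$ and small $\epsilon$, the event $\{|x_k-x^\circ|\leq\rho/2,\ \xi_k\neq x^\circ\}$ has probability at least $c$. On this event, $|\bar\theta\xi_k+u_k-x^\circ|\leq\epsilon$ has conditional probability at least $2p_0\epsilon$, and it implies $\xi_{k+1}=x^\circ$. For $k>k_0$, it follows that
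\[
\E[\eta_{k+1}(\xi_{k+1}-x_{k+1})]=\epsilon\,\E|\eta_1|\,\P(\xi_k=x^\circ)\geq c\epsilon^2 .
\]
For large $T$, the sequence $\xi$ has expected cost at most $\sigma^2-c\epsilon^2+C\epsilon^3$. Fix $\epsilon$ so that this is below $\sigma^2$.

It remains to approximate $\xi$ by model trajectories. For $\tau>0$, put $\widehat x_k=\xi_k+\tau\iota_k$ and
\[
\chi(x)=-\psi\big(x^\circ+\epsilon(x-x^\circ)/\tau\big).
\]
For a fixed record and small $\tau$, we have $\chi(\widehat x_k)=\epsilon\iota_k$ for all $k<T$. The residuals
\[
\widehat x_{k+1}-\bar\theta\widehat x_k-u_k-\psi(\bar\theta\widehat x_k+u_k)-\chi(\widehat x_k)
\]
then have modulus at most $3\tau$. The inputs are almost surely distinct, so the residuals are the values $\omega(u_k)$ of a continuous, compactly supported function with $\TV(\omega)\leq6T\tau$.

By Lemma~\ref{lem:tv}, the function $\psi(\bar\theta x+u)+\chi(x)+\omega(u)$ is a limit of black models of norm at most $8\epsilon+6T\tau$, which is below $R$ for small $\tau$. It generates the trajectory $\widehat x$. Letting $\tau\downarrow0$ shows that the infimum of the cost is at most the cost of $\xi$. This and \eqref{eq:cs} prove \eqref{eq:over}.

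\section{Proof of Theorem~\ref{thm:pole}}\label{app:pole}
Let $c_\star=(9/16)^{1/3}$. By the arithmetic--geometric mean inequality, for $F\geq0$,
\begin{equation}
\inf_{V>0}\Big(\frac{F}{12V^2}+\gamma V\Big)=c_\star F^{1/3}\gamma^{2/3}.
\label{eq:amgm}
\end{equation}

\subsection{A model with unstable physics}
For a small $\ell>0$, put $H'=H+8\ell$. Let $\psi$ be the $\ell$-periodic function that rises linearly from $-H'/2$ to $H'/2$ on $[0,\ell-\ell^2]$ and returns linearly on $[\ell-\ell^2,\ell]$. Its rising slope is $\lambda=H'/(\ell-\ell^2)$.

The function $\psi(x)-\lambda x$ is nonincreasing and vanishes in $[-\ell,0]$. On the $2\ell$-neighborhood of $\mathcal Z$ its variation is $H\zeta/\ell+O(1)$. Extend it by constants outside this neighborhood. By Lemma~\ref{lem:tv}, some black model $\delta$ with $\|\Omega\|_1\leq H\zeta/\ell+O(1)$ approximates it there to within $\ell$. With $\theta=\bar\theta+\lambda$, we have on this neighborhood
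\[
\theta x+\delta(x)=\bar\theta x+\psi(x)+\omega(x),\qquad|\omega|\leq\ell .
\]

We build a trajectory backwards from $\widehat x_T=z_T$, keeping $|\widehat x_k-z_k|\leq\ell$. Given $\widehat x_{k+1}$, the state equation for $x=\widehat x_k$ reads
\begin{equation}
\psi(x)=v_k+(\widehat x_{k+1}-z_{k+1})-\bar\theta(x-z_k)-\omega(x).
\label{eq:back}
\end{equation}
For $|x-z_k|\leq2\ell$, the right-hand side is within $4\ell$ of $v_k$, so it lies in $[-H'/2,H'/2]$. By the intermediate value theorem, \eqref{eq:back} has a solution on every monotone branch of $\psi$ contained in $[z_k-2\ell,z_k+2\ell]$.

Put $t_k=1/2+v_k/H\in[0,1]$. On the falling branch that ends at $j\ell$, the solution is $j\ell+O(\ell^2)$. On the rising branch that starts at $j\ell$, it is $(j+t_k)\ell+O(\ell^2)$. Among the points $j\ell$ and $(j+t_k)\ell$, the one nearest to $z_k$ is within $\ell/2$ of it, so its branch lies in the required window. We can therefore choose $\widehat x_k$ with
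\[
|\widehat x_k-z_k|\leq\operatorname{dist}\big(z_k,\,\ell\mathbb Z\cup\ell(\mathbb Z+t_k)\big)+O(\ell^2)\leq\ell .
\]

The squared distance is a continuous function of $P_k$, so its average over $k$ converges to its integral against $q$. For fixed $t$, its mean over one period is
\[
\frac{\ell^2}{12}\big(t^3+(1-t)^3\big)=\frac{\ell^2}{12}\Big(\frac14+3\big(t-\tfrac12\big)^2\Big).
\]
As $\ell\to0$, a bounded $\ell$-periodic profile integrated against an $L^1$ density may be replaced by its mean. Hence this model has
\[
\limsup_T\mathcal C_T\leq\frac{S}{12(H\zeta/\ell)^2}+o(\ell^2).
\]
Choose $\ell$ so that $V=H\zeta/\ell$ attains \eqref{eq:amgm} with $F=S$. The solutions of Problem~\ref{prob:pen} then satisfy, as $\gamma\downarrow0$,
\begin{equation}
\limsup_T\big(\mathcal C_T+\gamma\|\Omega\|_1\big)\leq\big(c_\star S^{1/3}+o(1)\big)\gamma^{2/3}.
\label{eq:up}
\end{equation}
This proves the first claim of the theorem.

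\subsection{A lower bound for every model}
Fix $\tau\in(0,1)$. For an arbitrary model $g(x)=\theta x+\delta(x)$, define
\[
d(x,y)=\min_{x'}\ \max\big(|x-x'|,\ \tau|y-g(x')|\big).
\]
Since $g(\widehat x_k)=\widehat x_{k+1}-u_k$, we have
\[
d(P_k)^2\leq(\widehat x_k-z_k)^2+\tau^2(\widehat x_{k+1}-z_{k+1})^2 .
\]
The functions $\min(d,1)^2$ are uniformly bounded and uniformly Lipschitz. Weak convergence therefore gives
\begin{equation}
(1+\tau^2)\,\mathcal C_T\geq\iint q\min(d,1)^2-o_T(1),
\label{eq:weak}
\end{equation}
where $o_T(1)\to0$ uniformly over all models and initial states.

Cover the support of $q$ by a finite grid of squares $Q=I\times I'$ of side $l\leq1$, whose bases $I$ partition $\mathcal Z$. Let $q_Q=\inf_Qq$. Let $V_Q$ be the variation on $I$ of the map $g$ clipped to $I'$. The sum of the $V_Q$ is at most the variation of $g$ on $\mathcal Z$, so
\begin{equation}
\textstyle\sum_QV_Q\leq|\theta|\zeta+\|\Omega\|_1 .
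\label{eq:var}
\end{equation}

We bound the area of $\{d\leq r\}\cap Q$. If $[x-r,x+r]\subset I$, its section at $x$ has length at most $2r/\tau$ plus the variation of the clipped map on $[x-r,x+r]$. By Fubini's theorem, these sections have total area at most $2rl/\tau+2rV_Q$. The remaining values of $x$ contribute at most $2rl$. The area is thus at most $2rV_Q'$, where $V_Q'=V_Q+l+l/\tau$. Since $|Q|/(2V_Q')\leq1$,
\[
\iint_Q\min(d,1)^2\geq\int_0^12r\big(|Q|-2rV_Q'\big)_+\mathrm dr=\frac{|Q|^3}{12V_Q'^2}.
\]
Insert this in \eqref{eq:weak}, use \eqref{eq:var}, and apply \eqref{eq:amgm} to each square. Every model then satisfies
\begin{multline}
\mathcal C_T+\gamma\|\Omega\|_1\geq\frac{c_\star\gamma^{2/3}}{(1+\tau^2)^{1/3}}\sum_Qq_Q^{1/3}|Q|\\
-\gamma\zeta|\theta|-C_{l,\tau}\gamma-o_T(1).
\label{eq:low}
\end{multline}
Compare \eqref{eq:low} with \eqref{eq:up} and divide by $\gamma^{2/3}$. Let $T\to\infty$, then $\gamma\to0$, and finally $l,\tau\to0$. The sum is a lower Riemann sum of $q^{1/3}$, so it converges to $\iint q^{1/3}$. We obtain
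\[
\liminf_{\gamma\downarrow0}\ \liminf_{T\to\infty}\ \gamma^{1/3}\zeta|\widehat\theta|\geq c_\star\Gamma,
\]
which completes the proof.

\end{document}
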